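\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\Reg}{\textup{\textsc{Regret}}(K)}
\newcommand{\alg}{\textup{\textsc{opt-wlsvi}}}

\title{A Short Regret Analysis for Non-Stationary\\ Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
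We give a short proof of the dynamic regret bound of Touati and Vincent for \alg{}, a discounted least-squares algorithm for non-stationary linear Markov Decision Processes (MDPs). The proof carries no bias through the Bellman recursion. In most episodes the exploration bonus already covers the drift, so the algorithm is exactly optimistic, and the other episodes are counted. Hoeffding's lemma and one finite net replace self-normalized concentration. The algorithm and its confidence radius are unchanged, although the time-uniform inequality behind the original proof has since been refuted. The drift term improves by a factor $d^{3/2}$, and retuning the discount gives regret $\widetilde{\calO}(d^{7/8}H^{7/4}\Delta^{1/4}K^{3/4}+d^{3/2}H^2K^{1/2})$ for dimension $d$, horizon $H$, variation budget $\Delta$ and $K$ episodes. We also make two corrections to the printed statement and show that it is false without either of them.
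\end{abstract}

\section{Introduction}

An agent in a changing environment has to forget, and a common way to do so is to discount old observations geometrically. \citet{touati2020} combined this device with the optimistic value iteration of \citet{jin2020}. Their main theorem bounds the dynamic regret of the resulting algorithm, \alg{}, in non-stationary linear MDPs, and leads to the rate $\widetilde{\calO}(d^{5/4}H^2\Delta^{1/4}K^{3/4})$.

Their proof introduces a weighted average of the past MDPs, bounds its distance from the current one, and propagates this bias through an approximate form of optimism. The noise is controlled by a weighted self-normalized inequality of \citet{russac2019}, followed by a covering argument. \citet{wang2023,wang2026} later simplified the bias and noise estimates in related models, while keeping an additive bias in the confidence bound. Recently, \citet{wu2026} showed that the self-normalized inequality does not hold uniformly in time. This leaves a gap in the proof of the theorem, and the proposed repair enlarges the confidence radius.

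In this paper we prove the theorem with the original radius by a shorter argument. An episode costs at most $H$, so the confidence bound need only hold in most episodes. We call an episode \emph{good} if its regression noise and the recent drift are both small. In a good episode the whole regression error is at most the bonus, and the stationary argument applies. Markov's inequality shows that few episodes are bad. This plan comes from the analysis of discounted UCB for finitely many arms with breakpoints by \citet{garivier2011}. We show that it extends to linear MDPs that may change in every episode, where it gives a better bound than bias propagation did. The complete proof is Appendix~\ref{app:proof}, which uses only the two textbook facts in Appendix~\ref{app:tech}.

\section{Problem Statement}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The symbol $\norm{\cdot}$ is the Euclidean or the operator norm, and $\norm{x}_A^2=x^\top Ax$. For an $\R^d$-valued measure $\nu$ on $\calS$, let $\tv{\nu}=\sup_{E\subseteq\calS}\norm{\nu(E)}$. This is at most the Euclidean norm of the vector of coordinatewise total variations. For $f:\calS\to[0,H]$, the formula $\int f\,d\nu=\int_0^H\nu(f>y)\,dy$ gives $\norm{\int f\,d\nu}\le H\tv{\nu}$. As usual, sets and functions are measurable and maxima over actions are attained.

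\subsection{Non-Stationary Reinforcement Learning and Dynamic Regret}
An agent interacts with states $\calS$ and actions $\calA$ for $K$ episodes of $H$ steps. At step $h$ of episode $t$, the reward function is $r_{t,h}:\calS\times\calA\to[0,1]$ and the transition kernel is $P_{t,h}$. These, and the initial state $s_{t,1}$, may depend on the earlier episodes. Define the Bellman operator by $T_{t,h}f=r_{t,h}+P_{t,h}f$. The value of a policy $\pi$ and the optimal value vanish at step $H+1$ and satisfy
\[
V^\pi_{t,h}(s)=[T_{t,h}V^\pi_{t,h+1}](s,\pi_h(s)),\qquad
V^\star_{t,h}(s)=\max_a\,[T_{t,h}V^\star_{t,h+1}](s,a).
\]
An agent that follows $\pi_t$ in episode $t$ has dynamic regret
\[
\Reg=\sum_{t=1}^K\big(V^\star_{t,1}(s_{t,1})-V^{\pi_t}_{t,1}(s_{t,1})\big).
\]

\subsection{Linear Markov Decision Processes}
\begin{assumption}[Non-stationary linear MDP]\label{ass}
For a known map $\phi:\calS\times\calA\to\R^d$ with $\norm{\phi}\le1$, we have $r_{t,h}=\phi^\top\theta_{t,h}$ and $P_{t,h}(\cdot\mid s,a)=\phi(s,a)^\top\mu_{t,h}(\cdot)$. The unknown vectors $\theta_{t,h}$ and signed measures $\mu_{t,h}$ satisfy $\norm{\theta_{t,h}}\le\sqrt d$ and $\tv{\mu_{t,h}}\le\sqrt d$.
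\end{assumption}
Consequently, for every $f:\calS\to[0,H]$,
\begin{equation}\label{eq:linear}
T_{t,h}f=\phi^\top w^f_{t,h}\in[0,2H],\qquad\text{where}\quad
w^f_{t,h}=\theta_{t,h}+\int f\,d\mu_{t,h},\quad \norm{w^f_{t,h}}\le2H\sqrt d.
\end{equation}

\section{The Algorithm}

We recall \alg{} with regularization $\lambda=1$, discount $\eta\in(0,1)$ and radius $\beta$. Let $\phi_{\tau,h}=\phi(s_{\tau,h},a_{\tau,h})$ and
\[
\Lambda_{t,h}=I+\sum_{\tau<t}\eta^{t-1-\tau}\phi_{\tau,h}\phi_{\tau,h}^\top,\qquad
\tL_{t,h}=I+\sum_{\tau<t}\eta^{2(t-1-\tau)}\phi_{\tau,h}\phi_{\tau,h}^\top.
\]
In episode $t$ the algorithm sets $V_{t,H+1}=0$ and computes, for $h=H,\dots,1$,
\begin{align*}
w_{t,h}&=\Lambda_{t,h}^{-1}\sum_{\tau<t}\eta^{t-1-\tau}\phi_{\tau,h}\big(r_{\tau,h}(s_{\tau,h},a_{\tau,h})+V_{t,h+1}(s_{\tau,h+1})\big),\\
Q_{t,h}&=\phi^\top w_{t,h}+\beta\,b_{t,h},\qquad b_{t,h}(s,a)=\norm{\tL_{t,h}^{1/2}\Lambda_{t,h}^{-1}\phi(s,a)},\\
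V_{t,h}(s)&=\min\{\max_aQ_{t,h}(s,a),\,H\}.
\end{align*}
It then plays the policy $\pi_t$ that is greedy for $Q_{t,h}$. Our matrices are those of \citet{touati2020} multiplied by $\eta^{t-1}$ and $\eta^{2(t-1)}$, which leaves $Q_{t,h}$ unchanged. Since $I\preceq\tL_{t,h}\preceq\Lambda_{t,h}$,
\begin{equation}\label{eq:order}
\Lambda_{t,h}^{-1}\tL_{t,h}\Lambda_{t,h}^{-1}\preceq\Lambda_{t,h}^{-1}\preceq I.
\end{equation}

\section{Theoretical Guarantee of \alg{}}

\begin{definition}[Variation budget]\label{def:budget}
Let $\Delta=\sum_{t=1}^K\Delta_t$, where
\[
\Delta_t=\sum_{h=1}^H\big(\norm{\theta_{t,h}-\theta_{t+1,h}}+\tv{\mu_{t,h}-\mu_{t+1,h}}\big).
\]
\end{definition}
Throughout, we use the abbreviations
\[
N=\frac1{1-\eta},\qquad \iota=\log\frac{2dHN}{\delta},\qquad
\Gamma=K\log\frac1\eta+\log\Big(1+\frac Nd\Big),\qquad
L=\Big\lceil\frac{\log N}{\log(1/\eta)}\Big\rceil.
\]
Thus $L$ is the least integer with $N\eta^L\le1$.

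\begin{theorem}[Regret bound]\label{thm}
Let Assumption~\ref{ass} hold, let $\eta,\delta\in(0,1)$, and run \alg{} with $\beta=c\,dH\sqrt\iota$, where $c\ge30$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg\le3c\,d^{3/2}H^2\sqrt{2K\iota\Gamma}+\frac{HL\Delta}{d\sqrt{1-\eta}}.
\end{equation}
On the same event, for every $W>0$,
\begin{equation}\label{eq:window}
\Reg\le3c\,d^{3/2}H^2\sqrt{2K\iota\Gamma}+\frac{2HW\Delta}{d\sqrt{1-\eta}}+HK\frac{\eta^W}{1-\eta}.
\end{equation}
\end{theorem}

For the same algorithm and the same form of $\beta$, Theorem~1 of \citet{touati2020} states the bound
\begin{equation}\label{eq:source}
\calO\Big(c\,d^{3/2}H\sqrt{2K\iota\Gamma}+H^{3/2}\sqrt{K\iota}+\sqrt{\frac d{1-\eta}}\,HW\Delta+H^2K\sqrt d\,\frac{\eta^W}{1-\eta}\Big).
\end{equation}
That statement, in which rewards in $[0,1]$ are implicit, needs two corrections.
\begin{enumerate}
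\item The $H$ in the first term must be $H^2$. This is the power that their proof produces and that their Corollary~1 uses.
\item They measure a signed measure $\nu$ by $\norm{\nu(\calS)}$, both in the assumption and in the budget. In both places their proof uses $\norm{\int f\,d\nu}\le\norm f_\infty\norm{\nu(\calS)}$, so the symbol has to mean a total variation and not a total mass. Any norm with this property dominates $\tv{\cdot}$, so our theorem covers every such reading.
\end{enumerate}
Appendix~\ref{app:gaps} shows that the statement is false with the printed power of $H$, and false with total masses. After these corrections, each term of \eqref{eq:window} is at most a constant times the matching term of \eqref{eq:source}. Theorem~\ref{thm} therefore contains their theorem for all $\eta$, $\delta$, $K$ and $W$.

\begin{corollary}\label{cor}
Suppose that $\Delta$, or an upper bound used in its place, is known in advance. In the setting of Theorem~\ref{thm}, with probability at least $1-\delta$:
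\begin{enumerate}
\item[(i)] if $\log\frac1\eta=\max\big\{\frac1K,\big(\frac{\Delta}{dK}\big)^{1/2}\big\}$, then $\Reg=\widetilde\calO(d^{5/4}H^2\Delta^{1/4}K^{3/4}+d^{3/2}H^2\sqrt K)$;
\item[(ii)] if $\log\frac1\eta=\max\big\{\frac1K,\big(\frac{\Delta}{d^{5/2}HK}\big)^{1/2}\big\}$, then $\Reg=\widetilde\calO(d^{7/8}H^{7/4}\Delta^{1/4}K^{3/4}+d^{3/2}H^2\sqrt K)$.
\end{enumerate}
\end{corollary}
Part (i) is the original rate. In both parts the stationary term $d^{3/2}H^2\sqrt K$ matters only when the maximum equals $1/K$.

\section{Technical Highlights}

\paragraph{The bonus covers small drift.}
The least-squares prediction at $(s,a)$ is a linear combination $\sum_\tau\alpha_\tau y_\tau$ of past targets, and $b_{t,h}(s,a)\ge\norm\alpha$. If the model has moved by at most $D$ during the last $L$ episodes, these episodes shift the prediction by at most $HD\sqrt L\,b_{t,h}$, by Cauchy--Schwarz. For $D\le d/\sqrt N$ this is a fraction of the bonus. At most $L\Delta\sqrt N/d$ episodes violate that condition, and charging $H$ to each gives the second term of \eqref{eq:main}.

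\paragraph{Confidence may fail occasionally.}
With the original radius, the noise is too large in a given episode with probability at most $\delta/(2N)$. With probability $1-\delta/2$ this happens at most $K/N$ times, at a cost below the first term of \eqref{eq:main}. No event has to hold for all episodes at once.

\paragraph{One net is enough.}
The value functions depend on the data, so we cover them by a net. Adding the test direction to the same net reduces the noise bound to a scalar inequality. The size of this net does not depend on $\beta$, so there is no implicit inequality to solve for $\beta$.

\paragraph{Optimism gives boundedness.}
The algorithm clips its values only from above, whereas concentration needs a lower bound as well. In a good episode optimism is exact, and the induction that proves it gives $V_{t,h}\ge V^\star_{t,h}\ge0$.

\section{Related Work}

\paragraph{RL with linear function approximation:}
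The covering of optimistic value functions and the induction for optimism are due to \citet{jin2020}, who combine them with the self-normalized inequality of \citet{abbasi2011}. Applying an exponential supermartingale on a net is also a standard way to analyze least squares; see \citet{russo2013} and, for linear MDPs, \citet{foster2023}. Lemma~\ref{lem:noise} is a discounted version of that method. The determinant bound on the sum of the bonuses is that of \citet{russac2019}, and we include its proof.

\paragraph{Non-stationary bandits and RL:}
\citet{garivier2011} discard the rounds that follow a breakpoint, absorb the effect of old observations into the bonus, and add up per-round failure probabilities. We use all three ideas, with a threshold on the local variation in place of breakpoints. For a restarted algorithm in linear MDPs, \citet{zhou2022} obtain exact optimism by enlarging the radius with the local variation, which must then be known. In our proof the local variation appears only in the analysis. The tolerance of optimistic algorithms to small drift also underlies the reduction of \citet{wei2021}, which attains the optimal order $K^{2/3}$ with a different algorithm.

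\section{Recent Developments}

The simplest analysis of discounting that we know is that of \citet{wang2023,wang2026}, also used by \citet{werge2026}. It treats bandits and mixture MDPs with a single Gram matrix, needs only the ordinary self-normalized inequality, and bounds the bias without any window. \citet{wu2026} lists the theorem of Touati and Vincent among the results affected by the failure of time-uniform concentration, and restores the concentration step by replacing $\delta$ with $\delta/K$.

One can insert these improvements into the original proof. The result still needs a self-normalized inequality, a separate covering step, a bias lemma, and the propagation of bias through both the optimism and the regret recursions. It also needs a lower bound on $V_{t,h}$, and it applies to a radius that grows with $K$. Our proof keeps the covering step and one window, and replaces the rest by Cauchy--Schwarz and two counts.

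\section{Conclusion}

We proved the regret bound of \alg{} by applying the stationary argument to good episodes and counting the others. The proof justifies the original confidence radius and reduces the drift term.

\textbf{Limitations:} The rate in $K$ remains $K^{3/4}$, and we do not decide whether discounting can achieve $K^{2/3}$. The tunings in Corollary~\ref{cor} require a bound on $\Delta$.

\appendix

\section{Technical Gaps in the Printed Statement}\label{app:gaps}

These two examples justify the corrections to \eqref{eq:source} and are not used in the proof of Theorem~\ref{thm}. Fix any $c>0$ and take $\delta=1/2$. In both examples the printed budget is zero, so the last two terms of \eqref{eq:source} vanish as $W\to\infty$.

\paragraph{The power of $H$.}
Take one state, two actions with features $e_1,e_2\in\R^2$, and rewards $1$ and $0$ respectively. Let $K=H^2$ and $\eta=1-1/(2K)$, so that all weights lie in $[1/2,1]$. Fix a step $h$, and suppose that action $a$ has been played $m_a$ times at that step before episode $t$. Both matrices are diagonal. The entry $y_a$ of $\Lambda_{t,h}$ lies in $[1+m_a/2,1+m_a]$ and is at most $H^2$, and the matching entry of $\tL_{t,h}$ lies in $[y_a/2,y_a]$. Since $0\le V_{t,h+1}\le H$ here,
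\[
Q_{t,h}(1)-Q_{t,h}(2)\le1+\frac H{y_2}+\frac\beta{\sqrt{y_1}}-\frac\beta{\sqrt{2y_2}}
\le\frac\beta{\sqrt{y_1}}-\frac\beta{2\sqrt{y_2}}.
\]
The last step uses $1+H/y_2\le2H/\sqrt{y_2}$ and $\beta\ge10H$, which holds for large $H$. Action $1$ is thus played only when $y_1\le4y_2$, so $m_1\le8m_2+7$ at all times. It follows that $\Reg\ge H(H^2-7)/9$, whereas \eqref{eq:source} is $\calO(H^{5/2}\sqrt{\log H})$.

\paragraph{Total mass does not measure drift.}
Take $H=2$, two actions, an initial state $s_0$ and two further states $s_+,s_-$. In $\R^4$, let $\phi(s_0,a)=e_a$, $\phi(s_+,\cdot)=e_3$, $\phi(s_-,\cdot)=e_4$ and $\theta_{t,h}=e_3$. Let coordinate $\sigma_t\in\{1,2\}$ of $\mu_{t,h}$ be the point mass at $s_+$, and let the other coordinates be the point mass at $s_-$. Then $\mu_{t,h}(\calS)=(1,1,1,1)$ never changes. If the $\sigma_t$ are independent and uniform, the regret of any algorithm is $\mathrm{Binomial}(K,1/2)$. For large $K$, some fixed sequence $(\sigma_t)$ therefore gives regret at least $K/4$ with probability above $1/2$. With $\eta=1-1/K$, the bound \eqref{eq:source} would be $\calO(\sqrt K\log K)$.

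\section{Regret Analysis of \alg{}}\label{app:proof}

We will use $\iota\ge\log(2N)\ge\log2$ and $\log(1/\eta)\ge1/N$. These imply $\beta\ge10H$ and $L\le N\log N+1\le2N\iota$.

In the first two subsections $(t,h)$ is fixed and sums run over $1\le\tau<t$. We write $\Lambda$, $\tL$, $\phi_\tau$ and $w^f_\tau$ for $\Lambda_{t,h}$, $\tL_{t,h}$, $\phi_{\tau,h}$ and $w^f_{\tau,h}$, and put
\[
\omega_\tau=\eta^{t-1-\tau},\qquad
\epsilon_\tau(f)=f(s_{\tau,h+1})-[P_{\tau,h}f](s_{\tau,h},a_{\tau,h}).
\]
Note that $\omega_\tau\le1$ and $\sum_\tau\omega_\tau\le N$.

\subsection{Single Step Error Decomposition}
Given $(s,a)$, let $u=\Lambda^{-1}\phi(s,a)$ and $\alpha_\tau=\omega_\tau\phi_\tau^\top u$. Expanding $\Lambda u$ and $u^\top\tL u$ gives
\begin{equation}\label{eq:coef}
\phi(s,a)=u+\sum_\tau\alpha_\tau\phi_\tau,\qquad
b_{t,h}(s,a)^2=\norm u_{\tL}^2=\norm u^2+\sum_\tau\alpha_\tau^2.
\end{equation}
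Suppose that $f=V_{t,h+1}$ takes values in $[0,H]$. By \eqref{eq:linear}, the prediction $\phi(s,a)^\top w_{t,h}$ equals $\sum_\tau\alpha_\tau(\phi_\tau^\top w^f_\tau+\epsilon_\tau(f))$. Subtracting $\phi(s,a)^\top w^f_t$ and using \eqref{eq:coef}, we get
\begin{equation}\label{eq:error}
[\phi^\top w_{t,h}-T_{t,h}f](s,a)=
\underbrace{\sum_\tau\alpha_\tau\epsilon_\tau(f)}_{\text{noise}}
\;-\underbrace{u^\top w^f_t}_{\text{regularization}}
+\;\underbrace{\sum_\tau\alpha_\tau\phi_\tau^\top(w^f_\tau-w^f_t)}_{\text{drift}}.
\end{equation}

\subsection{High Probability Bound on the Single Step Error}
Let $\calF$ be the class of functions
\[
f_{v,B}(s)=\operatorname{clip}_{[0,H]}\Big(\max_a\big\{2HN\,\phi(s,a)^\top v+\beta\norm{B\phi(s,a)}\big\}\Big),
\]
where $v\in\R^d$ and $B\in\R^{d\times d}$ have norm at most $1$.

\begin{lemma}[Noise]\label{lem:noise}
For each fixed $(t,h)$, with probability at least $1-e^{-\iota}$,
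\begin{equation}\label{eq:noise}
\Big|\sum_\tau\omega_\tau(\phi_\tau^\top z)\,\epsilon_\tau(f)\Big|\le\frac{3\beta}4\norm z_{\tL}
\qquad\text{for all }z\in\R^d\text{ and }f\in\calF.
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be the unit ball of the norm $\max\{\norm z,\norm v,\norm B\}$ on triples $(z,v,B)$. Its dimension is $d^2+2d\le3d^2$. On $U$, define
\[
Z(z,v,B)=\sum_\tau\Big(x_\tau\epsilon_\tau(f_{v,B})-\frac\beta4x_\tau^2\Big),\qquad x_\tau=\omega_\tau\phi_\tau^\top z.
\]
Fix a point of $U$. Given everything that precedes the draw of $s_{\tau,h+1}$, the number $x_\tau$ is known, and $\epsilon_\tau(f_{v,B})$ is centered and lies in an interval of length $H$. Applying Lemma~\ref{lem:hoeffding} to the terms in turn, with $\gamma=2\beta/H^2$, gives $\E e^{\gamma Z}\le1$. Hence
\[
\Pr(Z>\beta/4)\le e^{-\gamma\beta/4}=e^{-c^2d^2\iota/2}.
\]
Moving the point by $\rho$ within $U$ changes $x_\tau$ by at most $\omega_\tau\rho$ and $\epsilon_\tau$ by at most $2(2HN+\beta)\rho$. Since $|x_\tau|\le\omega_\tau\le1$ and $|\epsilon_\tau|\le H$, it changes $Z$ by at most
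\[
N\rho\,(H+4HN+2\beta+\beta/2)\le3\beta N^2\rho.
\]
Take $\rho=1/(12N^2)$, so that this change is at most $\beta/4$. By Lemma~\ref{lem:net}, $U$ has a $\rho$-net of size at most $(36N^2)^{3d^2}\le e^{18d^2\iota}$. A union bound shows that $Z\le\beta/2$ on all of $U$, except with probability $e^{(18-c^2/2)d^2\iota}\le e^{-\iota}$.

On that event, if $\norm z_{\tL}^2=\norm z^2+\sum_\tau x_\tau^2=1$, then $\norm z\le1$ and $\sum_\tau x_\tau\epsilon_\tau(f)\le\beta/2+\beta/4$ for all $f\in\calF$. Rescaling $z$ and changing its sign gives \eqref{eq:noise}.
\end{proof}

\begin{definition}[Good episode]
Episode $t$ is \emph{good} if \eqref{eq:noise} holds at $(t,h)$ for every $h\in[H]$ and
\[
D_t:=\sum_{p=\max\{1,t-L\}}^{t-1}\Delta_p\le\frac d{\sqrt N}.
\]
Otherwise it is \emph{bad}.
\end{definition}

\begin{lemma}[Key lemma]\label{lem:key}
If episode $t$ is good and $V_{t,h+1}\in\calF$, then $0\le Q_{t,h}-T_{t,h}V_{t,h+1}\le2\beta\,b_{t,h}$ on $\calS\times\calA$.
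\end{lemma}

\begin{proof}
Write $f=V_{t,h+1}$ and $b=b_{t,h}(s,a)$. It suffices to bound \eqref{eq:error} by $\beta b$ in absolute value. By \eqref{eq:coef}, both $\norm u$ and $\norm\alpha$ are at most $b$. The noise is at most $3\beta b/4$, by \eqref{eq:noise} with $z=u$. The regularization term is at most $2H\sqrt d\,b$, by \eqref{eq:linear}.

For the drift, let $g_\tau=|\phi_\tau^\top(w^f_\tau-w^f_t)|$. We always have $g_\tau\le2H$, by \eqref{eq:linear}. For $\tau\ge t-L$ we also have $g_\tau\le HD_t$, because $\norm{w^f_p-w^f_{p+1}}\le H\Delta_p$. Using $|\alpha_\tau|\le\omega_\tau b$ for $\tau<t-L$, and Cauchy--Schwarz for the at most $L$ remaining terms,
\[
\sum_\tau|\alpha_\tau|g_\tau\le2H\,N\eta^L\,b+HD_t\sqrt L\,b\le\big(2H+dH\sqrt{2\iota}\big)b.
\]
Regularization and drift together are thus at most $dH(4+\sqrt{2\iota})\,b\le7dH\sqrt\iota\,b\le\beta b/4$.
\end{proof}

\subsection{Optimism}
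\begin{lemma}[Optimism]\label{lem:opt}
If episode $t$ is good, then $V_{t,h}\ge V^\star_{t,h}$ and $V_{t,h}\in\calF$ for all $h\in[H+1]$.
\end{lemma}

\begin{proof}
Both claims hold for $V_{t,H+1}=0=f_{0,0}$. Suppose that they hold at step $h+1$. Lemma~\ref{lem:key} gives $Q_{t,h}\ge T_{t,h}V_{t,h+1}\ge T_{t,h}V^\star_{t,h+1}$. As $V^\star_{t,h}\le H$, it follows that $V_{t,h}\ge V^\star_{t,h}\ge0$. In particular, clipping $V_{t,h}$ at $0$ has no effect. Also $\norm{w_{t,h}}\le2HN$ by the triangle inequality, and $\norm{\tL_{t,h}^{1/2}\Lambda_{t,h}^{-1}}\le1$ by \eqref{eq:order}. Hence $V_{t,h}\in\calF$.
\end{proof}

\subsection{Final Regret Analysis}
Let $\E_t$ be the expectation given the earlier episodes, the MDP of episode $t$, and $s_{t,1}$. For every episode, define
\[
X_t=\sum_{h=1}^H\min\{H,\,2\beta\,b_{t,h}(s_{t,h},a_{t,h})\}\in[0,H^2].
\]
If $t$ is good, Lemma~\ref{lem:opt} and telescoping along the trajectory give
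\[
(V^\star_{t,1}-V^{\pi_t}_{t,1})(s_{t,1})\le(V_{t,1}-V^{\pi_t}_{t,1})(s_{t,1})
=\E_t\sum_{h=1}^H\Big(V_{t,h}(s_{t,h})-[T_{t,h}V_{t,h+1}](s_{t,h},a_{t,h})\Big)\le\E_tX_t.
\]
The last step uses $V_{t,h}(s_{t,h})=\min\{H,Q_{t,h}(s_{t,h},a_{t,h})\}$, the bound $T_{t,h}V_{t,h+1}\ge0$, and Lemma~\ref{lem:key}. A bad episode costs at most $H$, and $X_t\ge0$. Therefore
\begin{equation}\label{eq:ABC}
\Reg\le\underbrace{\sum_{t=1}^K(\E_tX_t-X_t)}_{(A)}+\underbrace{\sum_{t=1}^KX_t}_{(B)}+\underbrace{H\cdot\#\{t\in[K]:t\text{ is bad}\}}_{(C)}.
\end{equation}
Put $R=\beta H\sqrt{2dK\Gamma}=c\,d^{3/2}H^2\sqrt{2K\iota\Gamma}$. Note that $\Gamma\ge K/N$ and $2d\Gamma\ge2d\log(1+1/d)\ge1$.

\paragraph{Term (A):}
By Lemma~\ref{lem:hoeffding}, $(A)\le H^2\sqrt{K\iota/2}\le R/2$, except with probability $e^{-\iota}\le\delta/2$.

\paragraph{Term (B):}
Fix $h$ and let $q_t=\phi_{t,h}^\top\Lambda_{t,h}^{-1}\phi_{t,h}$. By \eqref{eq:order}, $b_{t,h}(s_{t,h},a_{t,h})^2\le q_t\le1$. From $\Lambda_{t+1,h}\succeq\eta(\Lambda_{t,h}+\phi_{t,h}\phi_{t,h}^\top)$ we get
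\[
\det\Lambda_{t+1,h}\ge\eta^d(1+q_t)\det\Lambda_{t,h}.
\]
Moreover, $\Lambda_{1,h}=I$ and $\det\Lambda_{K+1,h}\le(\operatorname{tr}\Lambda_{K+1,h}/d)^d\le(1+N/d)^d$. Hence $\sum_tq_t\le2\sum_t\log(1+q_t)\le2d\Gamma$. Cauchy--Schwarz and summation over $h$ give $(B)\le2R$.

\paragraph{Term (C):}
Since $\sum_tD_t\le L\Delta$, at most $L\Delta\sqrt N/d$ episodes have $D_t>d/\sqrt N$. By Lemma~\ref{lem:noise}, the expected number of episodes in which \eqref{eq:noise} fails for some $h$ is at most $KHe^{-\iota}\le\delta K/(2N)$. By Markov's inequality there are at most $K/N$ of them, except with probability $\delta/2$. As $HK/N\le H\sqrt{K\Gamma}\le R/2$, we obtain $(C)\le R/2+HL\Delta\sqrt N/d$.

\medskip
Adding the three bounds in \eqref{eq:ABC} proves \eqref{eq:main}.

To deduce \eqref{eq:window}, let $W>0$. If $\eta\le1/2$ or $\eta^W\ge1-\eta$, then the first or the last term of \eqref{eq:window}, respectively, is at least $HK\ge\Reg$. Otherwise $\eta^W<1-\eta<\eta$, so $W>1$ and $L\le\lceil W\rceil\le2W$, and \eqref{eq:window} follows from \eqref{eq:main}. This proves Theorem~\ref{thm}.\qed

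\section{Proof of Corollary~\ref{cor}}
Let $x=\log(1/\eta)\ge1/K$. We claim that
\[
\Reg=\widetilde\calO\big(d^{3/2}H^2K\,x^{1/2}+d^{-1}H\Delta\,x^{-3/2}\big).
\]
For $x>1$ this follows from $\Reg\le HK$. For $x\le1$ we have $N\le2/x\le2K$, so $\iota=\widetilde\calO(1)$, $\Gamma=\widetilde\calO(Kx)$ and $L=\widetilde\calO(1/x)$, and the claim follows from \eqref{eq:main}. The first term dominates whenever $x^2\ge\Delta/(d^{5/2}HK)$, which holds for both tunings. Substituting them into that term gives (i) and (ii).\qed

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Hoeffding's lemma and the Azuma--Hoeffding inequality; \citealp{hoeffding1963}]\label{lem:hoeffding}
Suppose that, conditionally on a $\sigma$-field $\mathcal G$, the variable $Y$ is centered and lies in an interval of length $\ell$. Then $\E[e^{\gamma Y}\mid\mathcal G]\le e^{\gamma^2\ell^2/8}$ for all $\gamma\in\R$. Consequently, if $Y_1,\dots,Y_K$ are martingale differences, each conditionally confined to an interval of fixed length $\ell$, then $\Pr(\sum_tY_t>\ell\sqrt{Ky/2})\le e^{-y}$ for all $y>0$.
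\end{lemma}

\begin{lemma}[Nets]\label{lem:net}
For $0<\rho\le1$, the unit ball of any norm on $\R^m$ contains a $\rho$-net with at most $(3/\rho)^m$ points.
\end{lemma}
\begin{proof}
A maximal subset with pairwise distances greater than $\rho$ is a $\rho$-net. The balls of radius $\rho/2$ around its points are disjoint and lie in the ball of radius $3/2$. Comparing volumes gives the bound.
\end{proof}

\end{document}
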